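# Momentum Limits Muown's Angular Step, but the Step Need Not Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muown trains the row directions of a weight matrix by running Muon on an unnormalized copy of them. Hübler, Lion, Orvieto and He (2026) attribute its tolerance of large learning rates to growth of the stored row norms, which should anneal the rotation per step like $t^{-1/2}$. We determine how much of this mechanism is guaranteed. Our main result is a pathwise inequality for the total rotation of a scale-invariant vector under a momentum method, with no model for the loss, the noise or the learning rates. It bounds the mean angle by $\tilde O(T^{-1/2})$ plus a plateau $\tau\log(1/\beta)$, where $\beta$ is the momentum and $\tau$ measures how far orthogonalization tilts the update. The plateau does occur, and its constant is sharp as $\beta\to1$. On least-squares problems, Muown can converge to a cycle from an open set of initializations, and its stored norms can shrink linearly. Step-size stability can nevertheless be proved from momentum. Under an alignment condition and non-vanishing noise, steepest descent in any norm with long momentum approaches stationarity on scale-invariant losses, uniformly over an exponentially wide range of constant learning rates.

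## 1 Introduction

Muon (Jordan et al., 2024) replaces the momentum of a weight matrix by its polar factor. Muown (Lion et al., 2026) combines this step with weight normalization (Salimans and Kingma, 2016). It writes $W=\mathrm{Diag}(g)U$, stores a matrix $R$ whose normalized rows form $U$, and applies Muon to $R$. It trains well at learning rates where Muon diverges.

> **Algorithm 1 (directional update of Muown).** Set $M_0=0$. For $t\ge1$, let $r_t$ be the vector of row norms of $R_t$ and $U_t=\mathrm{Diag}(1/r_t)R_t$, and update
> $$G_t=\mathrm{Diag}(1/r_t)\operatorname{grad}\mathcal L(U_t,\xi_t),\qquad M_t=\beta M_{t-1}+G_t,\qquad R_{t+1}=R_t-\eta\operatorname{Orth}(M_t).$$

Here $\operatorname{grad}$ is the Riemannian gradient on the matrices with unit rows, and shape factors are absorbed into $\eta$. The map $\operatorname{Orth}$ is either the exact polar factor $\operatorname{msign}$ or a Newton–Schulz approximation. The *Nesterov form* orthogonalizes $G_t+\beta M_t$ in place of $M_t$.

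Hübler et al. (2026) observe that the rotation of row $i$ scales with $\eta/r_{t,i}$. In their Table 1 they posit $r_{t,i}\sim\sqrt t$, so that a constant learning rate anneals itself, and their language-model experiments do show a decaying angle. For gradient descent, self-tuning by norm growth is a theorem (Arora et al., 2019). For Muown, neither the decay nor the stability has been proved. The guarantees in both Muown papers require a tuned learning rate that tends to zero with the horizon.

**Contributions.** We show that decay can fail, and that the control of the angle which survives comes from momentum.

- We prove a pathwise rotation inequality (Theorem 3.2). As upper bounds, it yields the $t^{-1/2}$ law up to a logarithm, the rotational equilibrium under weight decay, and an additional plateau caused by orthogonalization. In any norm, the mean relative step of steepest descent is asymptotically at most $1-\beta$ (Proposition 3.5).
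- We prove a convergence guarantee whose constants do not depend on the learning rate (Theorem 3.6). It covers Muon with layer-wise scale invariance and Muown under a row-alignment condition. To our knowledge it is the first self-tuning theorem for non-Euclidean steepest descent.
- We show that the $\sqrt t$ law fails for every momentum. The stored norms can shrink linearly, grow linearly or stay bounded, and the plateau and the constant $1-\beta$ are sharp (Theorems 4.1 and 4.2).

## 2 Motivation

If a row $R$ moves by $-\eta O$, its squared norm changes by
$$-2\eta\langle R,O\rangle+\eta^2\|O\|_2^2 .$$
The $\sqrt t$ law keeps only the second term. This is justified for a gradient step, because scale invariance makes the gradient orthogonal to $R$.

Orthogonalization destroys that property. On diagonal matrices it is the entrywise sign. The vector $(-2,1,1)$ is orthogonal to $(1,1,1)$, but its sign is not. The first term is then of order $\eta\|R\|_2$, so it dominates whenever the angular step is small.

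We therefore track a different quantity: the inner product of the momentum with the weights. A new gradient does not change this inner product, and every update decreases it, however the update was orthogonalized. Only the momentum decay brings it back toward zero. Fast rotation would thus force the momentum to grow exponentially.

## 3 The Angular Step under Momentum

We first record the recursion for the radial momentum (Section 3.1). We use it to bound angles (Section 3.2) and relative steps (Section 3.3), and then to prove convergence (Section 3.4).

### 3.1 The Radial Momentum

Consider one scale-invariant block, such as a row or a whole matrix. Let $\beta\in(0,1)$, and let $\gamma\in[0,1)$ be a decoupled weight decay per step. Suppose that
$$M_t=\beta M_{t-1}+G_t,\qquad R_{t+1}=(1-\gamma)R_t-D_t,\qquad \langle G_t,R_t\rangle=0,\qquad M_0=0. \tag{1}$$
We assume that $D_1\ne0$ and that $p_t:=\langle M_t,D_t\rangle>0$ whenever $D_t\neq0$. Otherwise the gradients and updates are arbitrary. Each row of Algorithm 1 has this form from its first nonzero gradient on (see Lemma 3.4), for any learning-rate schedule and any evolution of the gains $g$.

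Put $\rho=\beta(1-\gamma)$, and define the *radial momentum*
$$q_t:=-\langle M_t,R_{t+1}\rangle .$$

**Lemma 3.1.** *We have $q_0=0$ and $q_t=\rho q_{t-1}+p_t$. For $T\ge1$ and any pair of dual norms,*
$$0<q_T\le (1-\beta)^{-2}\max_{t\le T}\|G_t\|_*\,\max_{t\le T}\|D_t\|.$$

*Proof.* By (1), $\langle M_t,R_t\rangle=\beta\langle M_{t-1},R_t\rangle=-\beta q_{t-1}$. Substituting the formula for $R_{t+1}$ gives the recursion. Positivity follows from $p_1>0$. The upper bound follows by summing two geometric series. ∎

For $D_t=\eta M_t$, this recursion underlies the norm-growth formula of Heo et al. (2021).

### 3.2 The Rotation Inequality

In this subsection all norms are Euclidean. Let $r_t=\|R_t\|$, and let $\theta_t$ be the angle between $R_t$ and $R_{t+1}$.

If $D_t$ and $R_t$ are linearly independent, let $e_t$ be the unit vector in their span with $e_t\perp D_t$ and $\langle e_t,R_t\rangle>0$. Define the *tilt*
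$$\lambda_t:=-\frac{\langle M_t,e_t\rangle\,\|D_t\|}{\langle M_t,D_t\rangle}.$$
Otherwise set $\lambda_t=0$. Then $|\lambda_t|\le\tan\angle(M_t,D_t)$, so the tilt vanishes when the update is parallel to the momentum.

**Theorem 3.2 (Rotation inequality).** *For $T\ge2$, let*
$$\Theta=\sum_{t=2}^T\theta_t,\qquad P=\log\frac{r_{T+1}}{r_2}+(T-1)\log\frac1{1-\gamma},\qquad Q=\log\frac{q_T}{q_1}+(T-1)\log\frac1\rho .$$
*Then $Q\ge0$ and*
$$\boxed{\ \Theta^2+P^2\le Q\Big(P+\sum_{t=2}^T\lambda_t\theta_t\Big).\ } \tag{2}$$

*Proof.* Write $P=\sum_t\log\frac{r_{t+1}}{(1-\gamma)r_t}$ and $Q=\sum_t\log\frac{q_t}{\rho q_{t-1}}$. Every term of $Q$ is nonnegative, and steps with $D_t=0$ contribute zero to all the sums.

Fix $t\ge2$ with $D_t\ne0$. Set $v=-D_t$ and $x(s)=(1-\gamma)R_t+sv$ for $s\in[0,1]$. By Lemma 3.1,
$$q(s):=-\langle M_t,x(s)\rangle=\rho q_{t-1}+sp_t>0,$$
so $x(s)\ne0$. Let $u=x/\|x\|$, $v_\parallel=\langle v,u\rangle$ and $v_\perp=\|v-v_\parallel u\|$. The curve $u(s)$ traverses a shortest great-circle arc, and hence
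$$\int_0^1\frac{v_\perp}{\|x\|}ds=\theta_t,\qquad \int_0^1\frac{v_\parallel}{\|x\|}ds=\log\frac{r_{t+1}}{(1-\gamma)r_t},\qquad\int_0^1\frac{p_t}{q(s)}ds=\log\frac{q_t}{\rho q_{t-1}} .$$

We have $u=v_\parallel v/\|v\|^2+v_\perp e_t/\|v\|$, where the last term is absent if $v$ is parallel to $R_t$. Taking the inner product with $-M_t$ gives $q(s)=p_t\|x\|(v_\parallel+\lambda_tv_\perp)/\|v\|^2$. Equivalently,
$$\frac{\|v\|^2}{\|x\|^2}=\frac{p_t}{q(s)}\cdot\frac{v_\parallel+\lambda_tv_\perp}{\|x\|}.$$
Both factors on the right are positive. Take square roots, integrate over $s$, sum over $t$ and apply Cauchy–Schwarz:
$$\Big(\sum_t\int_0^1\frac{\|v\|}{\|x\|}ds\Big)^2\le Q\Big(P+\sum_t\lambda_t\theta_t\Big).$$
Since $\|v\|^2=v_\parallel^2+v_\perp^2$, the triangle inequality in $\mathbb R^2$ shows that the left side is at least $P^2+\Theta^2$. ∎

**Corollary 3.3 (Mean angle).** *Put $b=\log\frac1\beta$ and $d=\log\frac1{1-\gamma}$. Suppose that $\gamma\le1-\beta$, that the $D_t$ are bounded, and that for some $\tau\ge0$ we have $\sum_{t=2}^T\lambda_t\theta_t\le\tau\sum_{t=2}^T\theta_t$ for all $T$.*

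*(a) If the $G_t$ are bounded, then*
$$\frac1T\sum_{t=1}^T\theta_t\le\sqrt{b\Big(d+\frac{\log T}T\Big)}+\tau(b+d)+O(T^{-1/2}).$$

*(b) If $\gamma=0$ and only the Riemannian gradients $r_tG_t$ are bounded, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\theta_t\le\tau\Big(1+\frac\tau2\Big)b .$$

*Proof.* Solving (2) for $\Theta$ gives
$$\Theta\le\tau Q+\sqrt{[P(Q-P)]_+}. \tag{3}$$
Below, $C$ denotes constants independent of $T$. Bounded updates give $P\le Td+\log T+C$.

(a) Lemma 3.1 gives $Q\le\bar Q:=T(b+d)+C$. The function $P\mapsto P(\bar Q-P)$ increases on $[0,Td]$ because $d\le b$. Treating the cases $P\le0$, $0<P\le Td$ and $P>Td$ separately, we get
$$[P(Q-P)]_+\le(Td+\log T+C)(Tb+C).$$
Insert this into (3) and divide by $T$.

(b) Choose $s\le T$ with $r_{s+1}=\min_{2\le t\le T+1}r_t$. Then $q_s\le r_{s+1}\|M_s\|\le C$. At horizon $s$ we therefore have $P\le0$ and $Q\le Tb+C$, and (2) gives
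$$P^2\le\tau Q\Theta-\Theta^2\le\tau^2Q^2/4 .$$
This bounds $r_{s+1}$ from below, so $\|G_t\|\le Ce^{\tau bT/2}$ for $t\le T$. At horizon $T$, Lemma 3.1 now gives $Q\le(1+\tau/2)Tb+C$, and (3) finishes the proof. ∎

The learning rate enters (a) only through the remainder. The bound contains three regimes.

| Regime | Leading bound on the mean angle | Comparison |
|---|---|---|
| No tilt, no decay | $\sqrt{b\log T/T}$ | the $t^{-1/2}$ law of Hübler et al. (2026) |
| No tilt, decay | $\sqrt{bd}\approx\sqrt{2\gamma\frac{1-\beta}{1+\beta}}$ | the equilibrium of Kosson et al. (2024) |
| Tilt, no decay | $\tau\log(1/\beta)$ | sharp by Theorem 4.2 |

Inequality (2) also says when the annealing explanation is correct. Let $\gamma=0$, with bounded gradients and updates. If the tilts cancel to the extent that $\sum_{t\le T}\lambda_t\theta_t=O(\log T)$, then the mean angle is $O(\sqrt{\log T/T})$. A plateau requires a systematically positive tilt.

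For Newton–Schulz orthogonalization, the tilt is bounded in advance.

**Lemma 3.4.** *If $D=\Phi M\neq 0$ with $\Phi$ positive definite of condition number at most $\kappa$, then*
$$\cos\angle(M,D)\ge\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{that is,}\qquad\tan\angle(M,D)\le\frac{\kappa-1}{2\sqrt\kappa}.$$
*This applies to every row of Algorithm 1, in the following sense.*

- *For $\operatorname{msign}$, take $\kappa$ to be the ratio of the extreme nonzero singular values of $M_t$.*
- *For an odd polynomial $\varphi$ applied to the singular values of $M_t/\|M_t\|_F$, with $\varphi(s)/s>0$ on $[0,1]$, take $\kappa$ to be the ratio of the maximum and minimum of $\varphi(s)/s$ on $[0,1]$.*

*Proof.* The first claim is Kantorovich's inequality. If the spectrum of $\Phi$ lies in $[c_1,c_2]$, then $(\Phi-c_1)(c_2-\Phi)\succeq0$, so
$$(c_1+c_2)\langle M,D\rangle\ge\|D\|^2+c_1c_2\|M\|^2\ge2\sqrt{c_1c_2}\,\|M\|\|D\|.$$
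For the rest, let $M_t=\sum_j\sigma_ju_jv_j^\top$ and $\operatorname{Orth}(M_t)=\sum_js_ju_jv_j^\top$. Then $\operatorname{Orth}(M_t)=M_t\sum_j(s_j/\sigma_j)v_jv_j^\top$, and the last factor is positive definite on the row space of $M_t$. ∎

Muon's quintic $3.4445s-4.775s^3+2.0315s^5$ has no nonzero real root, so its iterates satisfy the hypothesis. Corollary 3.3 then holds for every row, with a $\tau$ that is independent of the loss, the shape and the learning rate.

### 3.3 From Angles to Relative Steps in Any Norm

**Proposition 3.5 (Speed limit).** *Let $\|\cdot\|$ be any norm, and suppose that $p_t\ge\eta_t\|M_t\|_*$ in (1). Then $\|R_{t+1}\|\ge\eta_t$, and for $1\le s<T$,*
$$\sum_{t=s+1}^T\frac{\eta_t}{\|R_{t+1}\|}\le(1-\rho)(T-s)+\rho\log\frac{q_T}{q_s}.$$

*Proof.* We have $0<q_t\le\|M_t\|_*\|R_{t+1}\|$. Using Lemma 3.1 and $x\ge1+\log x$,
$$\frac{\eta_t}{\|R_{t+1}\|}\le\frac{p_t}{q_t}=1-\rho\frac{q_{t-1}}{q_t}\le1-\rho+\rho\log\frac{q_t}{q_{t-1}} .$$
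The middle expression is at most one, which gives the first claim. Summing gives the second. ∎

Take the whole matrix as the block, with the spectral norm. With exact orthogonalization and bounded $G_t$, Muown then satisfies, for every $\eta$,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\|R_{t+1}-R_t\|_{\rm op}}{\|R_{t+1}\|_{\rm op}}\le1-\beta. \tag{4}$$
The same holds for Muon on any scale-invariant layer, and for Signum in the maximum norm.

### 3.4 Convergence Guarantee

Now let $R=(R_i)_{i\le m}$ consist of blocks, each with its own norm. Put $r_i=\|R_i\|$ and $U_i=R_i/r_i$, and let the loss depend only on $U$. We consider (1) on every block, with $D_t=\eta O_t$.

The formal assumptions are in Appendix B. They require a $C^2$ loss and bounded unbiased gradients whose variance is bounded below on every block. They also require $O_t$ to be a steepest-descent direction for some norm, and to be *aligned*:
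$$\|O_{t,i}\|\le1,\qquad\langle M_{t,i},O_{t,i}\rangle\ge\mu\|M_{t,i}\|_*\qquad\text{for some }\mu>0. \tag{5}$$
The conditions on $O_t$ hold in the following cases.

1. Exact Muon, Signum or any other layer-wise steepest descent, with layers as blocks. Here $\mu=1$.
2. Exact Muown, with rows as blocks, as long as $M_t$ has full row rank and condition number at most $\kappa$. The rows of $O_t$ are then unit vectors, and Lemma 3.4 gives $\mu=2\sqrt\kappa/(1+\kappa)$.
3. Muown of any shape and any conditioning, with $\operatorname{Orth}(M)=(1-\mu)\operatorname{msign}(M)+\mu\operatorname{RowNormalize}(M)$. This is a subgradient of the norm $(1-\mu)\|M\|_{\rm nuc}+\mu\sum_i\|M_i\|_2$.

**Theorem 3.6 (Convergence guarantee).** *Let Assumptions B.1–B.3 hold. There are constants $C$ and $T_0$, independent of $\eta$ and of the initialization, with the following property. Let $T\ge T_0$ and*
$$\beta=1-\frac1{\lceil T^{11/12}\rceil},\qquad 0\le\gamma\le1-\beta,\qquad 0<\eta\le e^{T^{1/25}}\min_ir_{1,i}.$$
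*Put $t_*=\lceil T^{23/24}\rceil$ and $r_{\max}=\max_{i}\max_{t_*\le t\le T}r_{t,i}$. With probability at least $1-1/T$, the following hold.*

*(a) For all $i$ and all $t_*\le t\le T$, we have $\eta/r_{t,i}\le CT^{-1/4}$.*

*(b) The mean gradient norm satisfies*
$$\frac1T\sum_{t=1}^T\|\operatorname{grad}\mathcal L(U_t)\|_*\le CT^{-1/24}+C\sqrt{\frac{r_{\max}}{\eta T}}.$$

*(c) If also $\eta\ge T^{-11/12}\max_ir_{1,i}$, then*
$$\frac{\sum_{t=t_*}^Tt^{-1}\|\operatorname{grad}\mathcal L(U_t)\|_*}{\sum_{t=t_*}^Tt^{-1}}\le\frac C{\sqrt{\log T}}.$$

Every fixed learning rate lies in the range of (c) once $T$ is large. By (b), the rate is polynomial unless some stored norm grows almost linearly. If $\gamma=1-\beta$ and $\eta\ge e^{-T^{1/25}}\max_ir_{1,i}$, then $r_{\max}\le2\eta/(1-\beta)$, and (b) reduces to $CT^{-1/24}$.

The proof is in Appendix B. It cannot use the usual gradient-tracking argument (Cutkosky and Mehta, 2020), because the iterate may turn by a constant angle within the memory of the momentum. We treat the norm of the momentum as a kinetic energy instead.

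## 4 Counterexamples and Sharpness

**Setup.** We run Algorithm 1 with $\operatorname{Orth}=\operatorname{msign}$ and gains $g=\mathbf 1$. Except for Theorem 4.2(c), the results also hold for the Nesterov form. The proofs are in Appendix A.

**Linear shrinkage and linear growth.** Let $S\in\{\pm1\}^{4\times3}$ have orthogonal columns. Take the three least-squares samples
$$\mathcal L(U,j)=\tfrac12\|Ue_j-\zeta Se_j\|_2^2,\qquad j=1,2,3,$$
visit them cyclically, and start at $R_1=S/\sqrt3$. For every $\zeta>0$, this point minimizes the total loss over matrices with unit rows.

**Theorem 4.1.** *For every $\beta\in[0,1)$ there is a constant $C$ such that, for every $\eta\le1/(2C)$ and every row $i$:*

*(a) if $\zeta=1$, then $|r_{t,i}-(1-\eta t/\sqrt{12})|\le C\eta$ as long as $1-\eta t/\sqrt{12}\ge C\eta$;*

*(b) if $\zeta=1/2$, then $|r_{t,i}-(1+\eta t/\sqrt{12})|\le C\eta$ for all $t$.*

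*In both ranges, $\theta_{t,i}$ is of order $\eta/r_{t,i}$ for $t\ge C$.*

In case (a) the angular step *increases*. It rises from order $\eta$ to a level that depends only on $\beta$, however small the learning rate is.

**Cycles.** The next result needs no sampling.

**Theorem 4.2.** *Let $R$ be $2\times2$, use exact gradients, and fix any $\eta>0$ and $\beta\in[0,1)$.*

*(a) For $\mathcal L(U)=\frac12\|U-I\|_F^2$, there is a nonempty open set of initializations from which $R_t$ converges to a cycle of period two. Neither the angles nor the gradients tend to zero.*

*(b) For $\mathcal L(U)=2U_{11}U_{12}U_{21}$ and any $\varepsilon>0$, there is an initialization with $\theta_{t,1}\ge\frac\pi2-\varepsilon$ and $\|\operatorname{grad}\mathcal L(U_t)\|_F\ge1-\varepsilon$ for all $t$.*

*(c) For every $\tau>0$ there is a weighted least-squares loss and a periodic orbit whose first row satisfies*
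$$\lambda_t\le\tau\qquad\text{and}\qquad\theta_{t}=2\arctan\Big(\tau\,\frac{1-\beta}{1+\beta}\Big)\qquad\text{for all }t.$$
*For the loss in (a), the left side of (4) can be arbitrarily close to $1-\beta$.*

Thus (4) is sharp for every $\beta$, and the plateau $\tau\log(1/\beta)$ is sharp as $\beta\to1$. For $\beta=0.95$ and $\tau=1$, the bound is $0.05129$ and the orbit attains $0.05127$. Part (b) shows that a row-wise bound must involve the tilt. Without control of the tilt, no choice of $\beta$ makes the angles small.

## 5 Related Work

**Self-tuning by normalization.** Wu et al. (2018) designed an adaptive method modelled on weight normalization. Arora et al. (2019) proved that gradient descent and SGD converge on scale-invariant losses at any learning rate, with much better rates than those of Theorem 3.6. Their proof rests on monotone norm growth, which Theorem 4.1 rules out for Muown. Heo et al. (2021) computed the extra norm growth caused by momentum in Euclidean gradient descent. Their formula is the closest precursor of Section 3.

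**Angular dynamics.** Van Laarhoven (2017), Wan et al. (2021) and Kosson et al. (2024) derive equilibrium step sizes under assumptions on the gradient statistics. For Muon, J. Li (2026) obtains $t^{1/2}$ norm growth by neglecting the radial term. Glentis et al. (2026) exhibit linear growth on a loss that is not scale-invariant. Huang et al. (2026) measure implicit decay and note that weight decay bounds the relative step from below. Graldi et al. (2026) optimize prescribed rotational schedules for tangent SGD. Theorem 3.2 gives an upper bound on every trajectory and keeps the radial term.

**Convergence of Muon-type methods.** Lion et al. (2026) assume that the reparameterized loss is smooth along the trajectory. Theorem 3.6(a) instead proves that the iterates stay away from its singularities. Without scale invariance, Muon with a constant step fails to converge even on quadratics (Gonon et al., 2026), and it can have cycles of period two (Li and Tan, 2026). Theorem 4.2 shows that normalization does not remove such cycles. Our energy is a time-averaged version of the Lyapunov functions of Maddison et al. (2018) and Chen et al. (2024).

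## 6 Conclusion and Limitations

Muown anneals its angular step when the tilts caused by orthogonalization cancel, and they need not cancel. In general, momentum caps the mean angle at a level that does not depend on the learning rate. With long momentum and aligned updates, the resulting speed limit is enough for convergence.

Our upper bounds use the momentum of Algorithm 1, as does the analysis of Hübler et al. (2026), and do not cover the Nesterov form. The worst-case $\kappa$ in Lemma 3.4 is large for five Newton–Schulz steps, so measured tilts would be more informative in practice. Theorem 3.6 freezes the gains, does not cover Newton–Schulz updates, and is conditional on (5) for unmodified Muown. Its constants depend on the dimensions, and we do not claim that its slow rates are optimal. The counterexamples do not contradict the decay observed in language models.

## Appendix A: Proofs of Theorems 4.1 and 4.2

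**Notation.** The matrix that is orthogonalized at time $t$ is $\widehat M_t=\sum_{k<t}c_kG_{t-k}$. In Algorithm 1, $c_k=\beta^k$. In the Nesterov form, $c_k=\beta^{k+1}+\mathbf 1_{k=0}$.

*Proof of Theorem 4.1.* Let $R=S\,\mathrm{Diag}(x)$ with $x\in\mathbb R^3$, and put $u=x/\|x\|_2$. Every row has norm $\|x\|_2$. The gradient of sample $j$ with respect to $R$ is $S\,\mathrm{Diag}(g_j(x))$, where
$$g_j(x)=\frac{(u_j-\zeta)(e_j-u_ju)}{\|x\|_2}.$$
Also $\operatorname{msign}(S\,\mathrm{Diag}(y))=\frac12S\,\mathrm{Diag}(\operatorname{sign}y)$. Writing $j(t)$ for the sample used at time $t$, the algorithm therefore reduces to
$$x_{t+1}=x_t-\tfrac\eta2\operatorname{sign}y_t,\qquad y_t=\sum_{k<t}c_k\,g_{j(t-k)}(x_{t-k}).$$

*The sign pattern.* Let $\varsigma=\operatorname{sign}(1/\sqrt3-\zeta)$. Then $g_j(\mathbf 1)$ is a positive multiple of $\varsigma(e_j-\mathbf 1/3)$. Extend $j(\cdot)$ periodically and put $\bar y_t=\sum_{k\ge0}c_kg_{j(t-k)}(\mathbf 1)$.

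For $s=0,1,2$, let $a_s=\sum_{k\equiv s\ (\mathrm{mod}\ 3)}c_k$, and let $\bar a$ be the mean of these three numbers. Coordinate $j(t-s)$ of $\bar y_t$ has the sign of $\varsigma(a_s-\bar a)$. Since $1+\beta^2>2\beta$, we have $a_0+a_2>2a_1$, and so $a_0>\bar a>a_1\ge a_2$. Thus $\bar y_t$ has sign $\varsigma$ in coordinate $j(t)$ and sign $-\varsigma$ in the other two. Three consecutive steps with these signs move $x$ by $\varsigma\eta\mathbf 1/2$.

*The induction.* Put $z_t=1/\sqrt3+\varsigma\eta t/6$. We will fix $t_0$, then $D=t_0+3$, and then $A\ge2D$, all depending only on $\beta$. We claim that
$$\|x_t-z_t\mathbf 1\|_\infty\le D\eta\qquad\text{as long as }z_1,\dots,z_t\ge A\eta .$$
The deviation starts at $\eta/6$ and changes by at most $2\eta/3$ per step. It is unchanged by three consecutive steps with the signs of $\bar y$. It therefore suffices to show that the claim up to a time $t>t_0$ implies $\operatorname{sign}y_t=\operatorname{sign}\bar y_t$.

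The maps $g_j$ are smooth and homogeneous of degree $-1$, and $z_t/z_{t-k}\le1+k$. Hence, with an absolute constant $C_0$,
$$\|z_tg_j(x_{t-k})-g_j(\mathbf 1)\|_2\le C_0\Big(\frac{z_tD\eta}{z_{t-k}^2}+\frac{k\eta}{z_{t-k}}\Big)\le\frac{2C_0D(1+k)}A .$$
Summing against $c_k$ gives $\|z_ty_t-\bar y_t\|_2\le C_\beta(\beta^{t_0}+D/A)$. Choose $t_0$ and then $A$ so large that this is less than the absolute value of every entry of $\bar y_t$. This proves the claim.

The claim gives (a) and (b) with $C=\sqrt3A$. For $t>t_0$, the step makes the angle $\arccos(\pm\frac13)$ with $\mathbf 1$, while $x_t$ makes an angle $O(D/A)$ with $\mathbf 1$. For $A/D$ large, this gives the statement about $\theta_{t,i}$. ∎

*Proof of Theorem 4.2.* By scale invariance we may take $\eta=1$. Write the rows of $U$ as $(\cos\phi_1,\sin\phi_1)$ and $(\sin\phi_2,\cos\phi_2)$, and consider a loss $f(\phi_1,\phi_2)$ with $f(-\phi)=f(\phi)$.

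*A family of exact cycles.* Fix $\phi_i\in(0,\pi/2)$, and let
$$a_i=\tfrac12\cot\phi_i,\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad R^\pm=\mathrm{Diag}(a_1,a_2)\pm\tfrac12X .$$
The matrices $R^\pm$ have angles $\pm\phi$. By the chain rule, the gradient at $R^\pm$ is
$$\mathrm{Diag}(w_1,w_2)\big(-I\pm2\,\mathrm{Diag}(a_1,a_2)X\big),\qquad w_i=2\sin^2\phi_i\;\partial_if(\phi).$$
Suppose that
$$w_1=w_2=w>0,\qquad a_1a_2>a_*^2,\qquad\text{where } a_*:=\frac{1+\beta}{2(1-\beta)}. \tag{6}$$
We show by induction that the iterates started at $R^+$ alternate between $R^+$ and $R^-$.

Put $\epsilon=(-1)^{t-1}$, $y_t=\sum_{k<t}c_k$ and $x_t=\sum_{k<t}(-1)^kc_k>0$. If the iterates alternate up to time $t$, then
$$\widehat M_t=w\big(2x_t\,\mathrm{Diag}(a_1,a_2)-\epsilon y_tX\big)\,(\epsilon X). \tag{7}$$
For $c_k=\beta^k$, we have
$$1\le\frac{y_t}{x_t}=2a_*\,\frac{1-\beta^t}{1-(-\beta)^t}\le2a_* .$$
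The Nesterov form replaces this ratio by $(1+\beta y_t)/(1+\beta x_t)$, which is no larger. By (6), the first matrix factor in (7) is symmetric positive definite. Thus $\operatorname{msign}(\widehat M_t)=\epsilon X$, which completes the induction.

*Part (b).* Here $f=\sin2\phi_1\sin\phi_2$, and the condition $w_1=w_2$ reads
$$\cos2\phi_1\tan\phi_1=\sin\phi_2\cos\phi_2 .$$
As $\phi_1\uparrow\pi/4$, it has a solution $\phi_2\downarrow0$. Then $w>0$ and $a_1a_2\to\infty$, so (6) holds. The first row turns by $2\phi_1\to\pi/2$ in each step, and $\partial_2f\to1$.

*Part (c).* Take $a_1=a_*/\tau$, any $a_2>a_*^2/a_1$, and
$$\mathcal L(U)=\tfrac12\sum_i(\sin\phi_i)^{-3}\,\|U_i-e_i\|_2^2,$$
where the weights use the fixed angles of the cycle. Then $w_1=w_2=2$. By (7), the tilt of the first row is $y_t/(2x_ta_1)\le\tau$. Its angle is $2\arctan\frac1{2a_1}$, as claimed.

For the loss in (a), condition (6) holds whenever $a_1=a_2=a>a_*$. Then $\|R^\pm\|_{\rm op}=a+\frac12$, which tends to $1/(1-\beta)$ as $a\downarrow a_*$.

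*Part (a).* Fix such a cycle with $a>\max\{a_*,1\}$. Along it, the state $(R_t,M_{t-1})$ converges at odd times to a fixed point $z_*\in\mathbb R^8$ of the two-step map. Use the coordinates
$$R=\begin{pmatrix}a+d&b+e\\b-e&a-d\end{pmatrix},$$
and the corresponding coordinates $m_a,m_e,m_b,m_d$ for momenta. Let $F$ be the loss as a function of $(a,e,b,d)$.

By (7), $\det\widehat M<0$ near the limiting cycle. The polar factor is then the reflection that has the largest inner product with $\widehat M$. Hence $a$ and $e$ stay constant, and
$$(b,d)\leftarrow(b,d)-\frac{(\widehat m_b,\widehat m_d)}{\|(\widehat m_b,\widehat m_d)\|_2}.$$
At $R^\pm$, with $r^2=a^2+\frac14$, direct differentiation gives
$$F_b=\pm\frac a{r^3},\qquad F_d=F_{bd}=0,\qquad F_{dd}=\frac{3a}{2r^5},\qquad\chi:=\frac{F_{dd}}{|F_b|}=\frac3{2r^2}\in(0,2).$$

At both points of the cycle, the one-step Jacobian is block triangular in the groups $(a,e,b)$, $(d,m_d)$ and $(m_a,m_e,m_b)$. The first diagonal block is $I$ and the last is $\beta I$. The middle block is the same at both points. For Algorithm 1 its characteristic polynomial is
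$$z^2-(1+\beta-h)z+\beta,\qquad h=(1+\beta)\chi,$$
and for the Nesterov form it is
$$z^2-(1+\beta)(1-h)z+\beta(1-h),\qquad h=\tfrac{1+\beta}{1+2\beta}\chi .$$
Each polynomial is positive at $z=\pm1$ and has constant term in $(-1,1)$, so its roots lie in the open unit disc.

Next we show that the fixed points near $z_*$ include a three-dimensional manifold. Consider the two points $(\bar b,\bar d)\pm\frac12(\cos\psi,\sin\psi)$. If $(F_b,F_d)$ is parallel to $(\cos\psi,\sin\psi)$ at both, then these points, together with their periodic momenta, form a cycle. At $R^\pm$, the linearization of these two equations in $(\bar d,\psi)$ is
$$\chi\bar d\pm(\chi/2-1)\psi=0,$$
which is nonsingular. The implicit function theorem gives a manifold of fixed points parametrized by $(a,e,\bar b)$.

Choose local coordinates $(u,v)$ in which this manifold is $\{v=0\}$. The five transverse eigenvalues lie in the open unit disc. In a suitable norm, the two-step map therefore satisfies $|v'|\le c|v|$ with $c<1$, and $|u'-u|\le C|v|$. Every orbit that starts close enough to $z_*$ thus stays close and converges to a fixed point.

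The orbit of $(R^+,0)$ enters this neighborhood after finitely many steps. These steps are continuous, because every $\widehat M_t$ along them is invertible. So the orbit of $(R_1,0)$ enters it too, for all $R_1$ near $R^+$. The limiting cycle is close to $R^\pm$, so its angles and gradients are nonzero. ∎

## Appendix B: Proof of Theorem 3.6

**Notation.** The blocks lie in finite-dimensional normed spaces. For tuples we write $\|V\|=\max_i\|V_i\|$ and $\|M\|_*=\sum_i\|M_i\|_*$. We regard $\mathcal L$ as a function of $R$ and set $\operatorname{grad}\mathcal L(U)=\nabla\mathcal L(U)$. For Euclidean blocks this is the Riemannian gradient. We write $H_t=\operatorname{grad}\mathcal L(U_t,\xi_t)$, so that $G_{t,i}=H_{t,i}/r_{t,i}$.

**Assumption B.1.** The loss is $C^2$ on the set where all blocks are nonzero, and it is invariant under positive rescaling of each block.

**Assumption B.2.** The $\xi_t$ are i.i.d. There are $B,\sigma>0$ such that, for all $U$ and $i$, the oracle $H=\operatorname{grad}\mathcal L(U,\xi)$ satisfies $\langle H_i,U_i\rangle=0$ and $0<\|H_i\|_*\le B$ almost surely, and
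$$\mathbb EH=\operatorname{grad}\mathcal L(U),\qquad\mathbb E\|H_i-\mathbb EH_i\|_*^2\ge\sigma^2 .$$

**Assumption B.3.** The update $O_t$ is determined by the history up to time $t$ and satisfies (5). There is a norm $K$ with $O_t\in\partial K(M_t)$. That is, $\langle M_t,O_t\rangle=K(M_t)$, and $\langle A,O_t\rangle\le K(A)$ for all $A$.

Only Lemma B.4 below is probabilistic, and it does not use (5). If (5) is not known in advance, the conclusions still hold on the event that it is satisfied up to time $T$, outside a set of probability $1/T$. To see this, freeze the iterate at the first violation.

Dividing $R$ by $\eta$, we may assume $\eta=1$. The constants $c,C>0$ depend only on the data in the three assumptions, and $T$ is sufficiently large. Put
$$N=\lceil T^{11/12}\rceil,\qquad \ell=\log T,\qquad k_0=\lceil N^{3/5}\rceil,\qquad t_j=j\lceil NT^{1/25}\rceil\quad(1\le j\le5).$$
Then $t_{j+1}-t_j\ge4N\ell$ and $t_5+N\le t_*$. Define also
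$$\delta_t=\max_i\frac1{r_{t,i}},\qquad A_{t,k}=\sum_{s=t-k+1}^t\Big(\delta_s+\frac1N\Big),\qquad Z_{t,k}=\sum_{s=t-k+1}^t\big(H_s-\operatorname{grad}\mathcal L(U_s)\big),$$
and $Y_t=Z_{t,k_0}-Z_{t-k_0,k_0}$.

We will use three elementary facts. First, Proposition 3.5 gives $r_{t,i}\ge\mu$ for $t\ge2$. Since $\beta^{t_1}\delta_1\le1$, it follows that
$$\|M_t\|_*\le CN\qquad(t>t_1). \tag{8}$$
Second, Lemma 3.1, condition (5) and $\rho\ge1-2/N$ give
$$q_{t,i}\ge c\sum_{s=t-2N}^t\|M_{s,i}\|_*\qquad(t\ge2N). \tag{9}$$
Third, $r_{s,i}\le(r_{s+1,i}+1)/(1-\gamma)$, so for $t>2N$,
$$r_{t,i}\le N\quad\Longrightarrow\quad r_{s,i}\le CN\ \text{ for }t-2N\le s\le t. \tag{10}$$

**Lemma B.4 (Noise bounds).** *With probability at least $1-1/T$, we have $\|Z_{t,k}\|_*\le C\sqrt{k\ell}$ for all $k\le t\le T$, and*
$$\sum_{t\in I}\|H_{t,i}\|_*\ge cN,\qquad\sum_{t\in I}\|Y_{t,i}\|_*\ge cN\sqrt{k_0}$$
*for every block $i$ and every set $I\subset[2k_0,T]$ of $N$ consecutive times.*

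*Proof.* The first bound follows from Azuma's inequality in each coordinate and a union bound.

The conditional mean of $\|H_{t,i}\|_*$ is at least half that of the norm of its noise, and hence at least $\sigma^2/(4B)$. Azuma's inequality gives the second bound with failure probability $e^{-cN}$ for each $I$.

For the third bound, condition on the history up to time $t-2k_0$. In a Euclidean norm, $Y_{t,i}$ has second moment at least $ck_0$, by orthogonality of martingale differences. Its fourth moment is at most $Ck_0^2$, by Azuma's inequality. The Paley–Zygmund inequality then shows that $\|Y_{t,i}\|_*\ge c\sqrt{k_0}$ with conditional probability at least $c$.

Apply Azuma's inequality to the indicators of these events along each residue class of $I$ modulo $2k_0$. A constant fraction of them occur, except with probability $e^{-cN/k_0}$. A union bound finishes the proof. ∎

From now on we work on this event.

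**Lemma B.5 (Window estimate).** *If $A_{t,k}\le1$, then for every block $i$,*
$$\big\|r_{t,i}(M_{t,i}-\beta^kM_{t-k,i})-k\operatorname{grad}_i\mathcal L(U_t)-Z_{t,k,i}\big\|_*\le CkA_{t,k}.$$

*Proof.* The first term equals $\sum_{s=t-k+1}^t\beta^{t-s}(r_{t,i}/r_{s,i})H_{s,i}$. The update rule gives
$$\frac{r_{s+1,i}}{r_{s,i}}\le1+\delta_s,\qquad\frac{r_{s,i}}{r_{s+1,i}}\le\frac{1+\delta_{s+1}}{1-\gamma},\qquad\|U_{s+1}-U_s\|\le2\delta_{s+1}.$$
Each coefficient in the sum is therefore within $CA_{t,k}$ of one, and $\|U_s-U_t\|\le2A_{t,k}$. By compactness, $\operatorname{grad}\mathcal L$ is Lipschitz on the product of the unit spheres. The claim follows. ∎

We now bound the relative steps, first on average and then pointwise.

**Lemma B.6 (Average step).** *Every interval $I\subset[t_2,T]$ satisfies $\sum_{t\in I}\delta_t\le C(|I|/N+\ell)$. Moreover, $\|M_t\|_*\le C\ell$ for $t_3\le t\le T$.*

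*Proof.* Fix a block and omit its index. The times with $r_t>N$ contribute at most $|I|/N$. If $I$ contains other times, let $a$ and $b$ be the first and last of them.

We have $\|G_s\|_*\le\|M_s\|_*+\|M_{s-1}\|_*$. Together with (9), (10) and Lemma B.4, this gives
$$q_{a-2}\ge c\sum_{s=a-N-1}^{a-2}\frac{\|H_s\|_*}{r_s}\ge c .$$
By (8), $q_{b-1}\le r_b\|M_{b-1}\|_*\le CN^2$. Proposition 3.5 with $\eta_t=\mu$ now gives
$$\mu\sum_{t=a}^b\frac1{r_t}\le\frac{2|I|}N+C\ell .$$
Summing over the blocks proves the first claim.

For the second claim, write $\|M_t\|_*\le\beta^{t-t_2}CN+C\sum_{s=t_2+1}^t\beta^{t-s}\delta_s$. The first term is bounded. Split the sum into intervals of length at most $N$ and apply the first claim to each. ∎

**Lemma B.7 (No collapse).** *For $t_3<t\le T$, we have $\delta_t\le C\ell N^{-3/10}$.*

*Proof.* Fix a block and omit its index. We may assume $r_t\le N$.

For $s\in[t-N,t-1]$, subtract the expression in Lemma B.5 with $k=2k_0$ from twice the expression with $k=k_0$. The gradient cancels, and the noise term becomes $Y_s$. By (10),
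$$\|Y_s\|_*\le CN\big(\|M_s\|_*+\|M_{s-k_0}\|_*+\|M_{s-2k_0}\|_*\big)+Ck_0A_{s,2k_0}.$$
This also holds when $A_{s,2k_0}>1$, because $\|Y_s\|_*\le Ck_0$.

Sum over $s$, and use Lemma B.4, inequality (9) and Lemma B.6:
$$cN\sqrt{k_0}\le CNq_{t-1}+Ck_0^2\ell .$$
Since $k_0^{3/2}\ell=o(N)$, we obtain $q_{t-1}\ge cN^{3/10}$. Finally, $r_t\ge q_{t-1}/\|M_{t-1}\|_*\ge cN^{3/10}/\ell$. ∎

The norm $K$ is not smooth, and $O_t$ depends on the current noise. Averaging the kinetic energy over a short window handles both difficulties.

**Lemma B.8 (Descent lemma).** *We have $\sum_{t=t_5}^T\|M_t\|_*\le CN$.*

*Proof.* Let $h=\lceil N^{1/5}\rceil$, $\varepsilon=\ell N^{-1/10}$ and $t_4<t\le T$. Lemma B.7 gives $A_{t,h}\le C\varepsilon$, and Lemma B.4 gives $\|Z_{t,h}\|_*/h\le C\varepsilon$. Since $\nabla_i\mathcal L(R_t)=\operatorname{grad}_i\mathcal L(U_t)/r_{t,i}$, Lemma B.5 yields
$$\Big\|\nabla\mathcal L(R_t)-\frac{M_t-\beta^hM_{t-h}}h\Big\|_*\le C\varepsilon\delta_t .$$

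By scale invariance, $\mathcal L(R_{t+1})=\mathcal L(U_t-V)$ with $V_i=O_{t,i}/((1-\gamma)r_{t,i})$. Here $\|V\|\le2\delta_t\le\frac12$. Taylor's theorem and Assumption B.3 give
$$\begin{aligned}\mathcal L(R_{t+1})-\mathcal L(R_t)&\le-\langle\nabla\mathcal L(R_t),O_t\rangle+C\delta_t(\delta_t+\gamma)\\&\le-\frac{K(M_t)-\beta^hK(M_{t-h})}h+C\varepsilon\delta_t .\end{aligned}$$

Define the energy
$$E_t=\mathcal L(R_{t+1})-\min\mathcal L+\frac1h\sum_{j=0}^{h-1}K(M_{t-j})\ge0 .$$
Since $(1-\beta^h)/h\ge1/(2N)$, the previous bound implies
$$E_t\le E_{t-1}-\frac{K(M_{t-h})}{2N}+C\varepsilon\delta_t. \tag{11}$$
By Lemma B.6 and $T/N\le N^{1/11}$, the error terms in (11) sum to at most $C\varepsilon(N^{1/11}+\ell)\le1$.

The loss is bounded, so Lemma B.6 gives $E_{t_4}\le C\ell$. Summing (11) shows that $\sum_{t=t_4+1}^{t_5}K(M_t)\le CN\ell$. The interval $(t_4,t_5]$ contains at least $N\ell/h$ disjoint windows of length $h$. At the right endpoint $t'$ of one of them, we therefore have $E_{t'}\le C$.

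Summing (11) again from $t'$ gives $\sum_{t=t_5}^{T-h}K(M_t)\le CN$. The last $h$ terms add at most $Ch\ell\le N$. The claim follows because $K$ and $\|\cdot\|_*$ are equivalent norms. ∎

*Proof of Theorem 3.6.* Part (a) follows from Lemma B.7, since $N^{-3/10}\le T^{-11/40}$.

For the other parts, let $(w_t)_{t_*\le t\le T}$ be positive nonincreasing weights with sum $W$. Suppose that
$$w_t\le\min\Big\{\frac1N,\ \min_i\frac1{r_{t,i}}\Big\}\qquad\text{and}\qquad N\ell\,w_{t_*}\le W .$$
We claim that
$$\sum_{t=t_*}^Tw_t\|\operatorname{grad}\mathcal L(U_t)\|_*\le C\sqrt W. \tag{12}$$

If $W\le1$, this holds because the gradients are bounded. Otherwise put $k=\lceil N/\sqrt W\rceil\le N$. Lemmas B.4 and B.5 give
$$\|\operatorname{grad}\mathcal L(U_t)\|_*\le\frac{\|M_t\|_*+\|M_{t-k}\|_*}{kw_t}+C\sqrt{\frac\ell k}+CA_{t,k},$$
and this bound is trivial when $A_{t,k}>1$.

By Lemma B.6, $\sum_{s=t_*}^tA_{s,k}\le Ck\big((t-t_*+1)/N+\ell\big)$. Summation by parts then gives
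$$\sum_tw_tA_{t,k}\le Ck\Big(\frac WN+\ell w_{t_*}\Big)\le\frac{CkW}N .$$
Together with Lemma B.8, this bounds the left side of (12) by
$$C\Big(\frac Nk+W\sqrt{\frac\ell k}+\frac{kW}N\Big).$$
Since $W\le T/N\le N^{1/11}$, each of the three terms is $O(\sqrt W)$. This proves (12).

For (b), take $w_t\equiv\min\{1/N,1/r_{\max}\}$. These weights are admissible because $N\ell\le T-t_*$. Then (12) gives
$$\frac1T\sum_{t=t_*}^T\|\operatorname{grad}\mathcal L(U_t)\|_*\le C\sqrt{\frac{\max\{N,r_{\max}\}}T}.$$
The times before $t_*$ contribute at most $CT^{-1/24}$.

For (c), we have $r_{t,i}\le T^{11/12}+t\le2t$ for $t\ge t_*$. The weights $w_t=1/(2t)$ are therefore admissible, and $W\ge c\log T$. Dividing (12) by $W$ completes the proof. ∎
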